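\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xd}{x^\dagger}

\title{The exact minimax rate for Lipschitz-type equilibrium problems\\ and an optimal golden ratio algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly the smallest worst-case error that any method can reach in $N$ steps on equilibrium problems satisfying a Lipschitz-type condition and a growth condition at the solution. For every $N$, this error is attained by the golden ratio algorithm with suitable parameters. The matching lower bound holds for all deterministic and randomized methods, and already for variational inequalities on products of simplices. For quadratic growth, which is the consequence of strong pseudomonotonicity used in convergence proofs, the minimax error is given by Fibonacci polynomials. The best factor of $R$-linear convergence is then $\sqrt{1+q^2/4}-q/2$, where $q\le 1$ is the ratio of the growth modulus to the Lipschitz-type constant.
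\end{abstract}

\section{Introduction}\label{intro}

Variational inequalities, saddle point problems and Nash games can all be written as an equilibrium problem (EP): find $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$, see \cite{BO}. The usual explicit methods fix the first argument of $f$ at a known point $x$ and solve a convex program built from $f(x,\cdot)$. The extragradient method \cite{QMN} does this twice per iteration. The golden ratio algorithm (GRA) does it once, and centers the program at a running average of the iterates. It was introduced by Malitsky \cite{M} for variational inequalities and carried over to problem (EP) by Vinh \cite{V}.

Hieu \cite{H} asked for the convergence rate of GRA. He proved that it is $R$-linear when $f$ is strongly pseudomonotone and satisfies a Lipschitz-type condition. An adaptive version appears in \cite{HSM}. For monotone variational inequalities, the golden ratio in the averaging step was later replaced by $2$ in \cite{ABM}, and by any number in $(1,3)$ in \cite{STV}.

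The proof in \cite{H} uses strong pseudomonotonicity only through the inequality
\[
f(x,\xd)\le-\gamma\|x-\xd\|^2,
\]
where $\xd$ is the solution. Variational inequalities with this property are called quasi-strongly monotone, or generalized strongly monotone. Suppose that the operator is $L$-Lipschitz, put $q=\gamma/L$, and let $R$ be the initial distance to $\xd$. For this class, Kotsalis, Lan and Li \cite[Theorem 2.3]{KLL} obtained the error bound
\begin{equation}\label{kll}
q^{-1/2}(1+q)^{-(N-1)/2}R
\end{equation}
after $N$ evaluations of the operator. Linear examples \cite{AZ,ZHZ} show that the resulting order $q^{-1}\log(1/\varepsilon)$ cannot be improved. However, they leave a gap in the exponent, so the known upper and lower bounds for the error drift apart exponentially in $N$. They identify neither the best rate nor a method which has it. This leads to the following question.

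\medskip
\noindent\textbf{Question:} \textit{What is the best convergence rate that any method can have on these problems, and which method attains it?}
\medskip

We answer this question for every finite $N$. Define the Fibonacci polynomials in $q$ by
\begin{equation}\label{fib}
F_0=0,\qquad F_1=1,\qquad F_{k+1}=qF_k+F_{k-1}.
\end{equation}
For $q\le1/2$ and $N\ge2$, the smallest worst-case error of a method which uses $N$ functions $f(x,\cdot)$ is exactly
\[
\frac{R}{F_N+\sqrt{F_{N-1}F_{N+1}}},
\]
and GRA with explicit variable parameters attains it. With parameters that are constant after the first step, GRA stays within a factor $\sqrt2$ of this value for all $N$ at once. This resembles the relation between Kiefer's minimax Fibonacci search and the golden section search \cite{K}. The formula is a special case of our main result, Theorem \ref{main}, which also covers non-quadratic growth and hence sublinear rates.

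Exact complexity results were known for smooth convex and strongly convex minimization \cite{KF,D,TD,DT}, and for fixed point and resolvent iterations \cite{PR}. The closest one to ours is \cite{GE}. There the Lipschitz condition is also imposed only at the solution, the plain gradient method is optimal, and the order is $q^{-2}\log(1/\varepsilon)$. To our knowledge, no exact result of this kind was known for Lipschitz variational inequalities or for equilibrium problems. Our upper bounds apply in particular to strongly pseudomonotone problems. Our lower bound concerns the class defined by growth at the solution; see Remark \ref{scope}.

Sect.~\ref{pre} fixes the class of problems and the notion of a method. Sect.~\ref{exact} presents the algorithm and proves its exact optimality. Sect.~\ref{linear} derives the Fibonacci formula and the optimal $R$-linear rate. Sect.~\ref{num} compares the bounds numerically.

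\section{Preliminaries}\label{pre}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The bifunction $f:C\times C\to\R$ satisfies $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$. We consider the problem
\[
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\text{for all } y\in C. \tag{EP}
\]
For $\lambda>0$, $z\in H$ and a convex lower semicontinuous $g:C\to\R$, let $\prox_{\lambda g}(z)$ be the minimizer of $\lambda g+\frac12\|\cdot-z\|^2$ over $C$. We use its standard characterization \cite{BC}.

\begin{lemma}\label{prox}
If $x=\prox_{\lambda g}(z)$, then $g(y)-g(x)\ge\lambda^{-1}\langle z-x,y-x\rangle$ for all $y\in C$.
\end{lemma}

A \emph{growth function} is a convex function $\psi:[0,\infty)\to[0,\infty)$ which vanishes at $0$ and nowhere else. Such a function is continuous and strictly increasing. We consider the following conditions.

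\medskip
\noindent(G): Problem (EP) has a solution $\xd$ such that
\[
f(x,\xd)\le-\psi(\|x-\xd\|^2)\quad\text{for all } x\in C.
\]
(L): There is $L>0$ such that
\[
f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\,\|y-z\|\quad\text{for all } x,y,z\in C.
\]
(LC): There are $c_1,c_2>0$ such that
\[
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\text{for all } x,y,z\in C.
\]

Under (G) the solution is unique. Recall that $f$ is strongly pseudomonotone with modulus $\gamma>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. A solvable problem with such a bifunction satisfies (G) with $\psi(t)=\gamma t$.

Condition (LC) is due to Mastroeni \cite{Ma} and is the one used in \cite{H}. Product conditions of the form (L) go back to Antipin \cite{A}. Condition (L) says precisely that (LC) holds whenever $4c_1c_2=L^2$. For a variational inequality, $f(x,y)=\langle A(x),y-x\rangle$, the left-hand side of (L) equals $\langle A(x)-A(y),z-y\rangle$. Thus (L) holds if $A$ is $L$-Lipschitz.

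Let $\mathcal P(\psi,L,R)$ be the class of all problems $(H,C,f,x_0)$ which satisfy (G) and (L), with $x_0\in C$ and $\|x_0-\xd\|\le R$. An \emph{$N$-step method} is given $H$, $C$, $x_0$, $\psi$, $L$ and $R$. It chooses $N$ points of $C$, one after another, and for each chosen point $x$ it receives the entire function $f(x,\cdot)$. It then returns a point $\hat x\in H$. It may use randomness, and its memory and computations are unlimited. Its \emph{worst-case error} is the supremum of $\mathbb E\|\hat x-\xd\|$ over $\mathcal P(\psi,L,R)$. The infimum of this quantity over all $N$-step methods is the \emph{minimax error}.

We shall show that the minimax error is the value of a small scalar program. For $N\ge1$ and $b=(b_0,\dots,b_N)\in\R_+^{N+1}$, write $T_n=\sum_{i=n}^Nb_i^2$. Define
\[
E_N=\max\big\{b_N:\ T_0\le R^2,\quad \psi(T_n)\le Lb_{n-1}b_n\ \ (1\le n\le N)\big\}. \tag{P}
\]
One may think of $b_0,\dots,b_{N-1}$ as the lengths of $N$ mutually orthogonal steps, and of $b_N$ as the distance which remains after them.

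\begin{lemma}\label{kkt}
Program {\rm(P)} has a maximizer $b$. All its entries are positive, $T_0=R^2$, and $b$ is a limit of positive vectors which satisfy all the constraints strictly. Moreover, there are $\kappa>0$, $a_n\ge0$ and positive $\gamma_n\in\partial\psi(T_n)$, $1\le n\le N$, with the following properties. If $a_0=0$ and $s_n=1+2\sum_{k=1}^na_k\gamma_k$, then
\begin{align}
s_nb_n&=L(a_nb_{n-1}+a_{n+1}b_{n+1}), &&0\le n<N,\label{k1}\\
s_Nb_N&=La_Nb_{N-1}+\kappa b_N,\label{k2}\\
a_n\psi(T_n)&=La_nb_{n-1}b_n, &&1\le n\le N.\label{k3}
\end{align}
Here the term $a_0b_{-1}$ is zero.
\end{lemma}

\begin{proof}
The feasible set is compact, so a maximizer exists. By convexity, $\psi(t)\le t\psi(R^2)/R^2$ on $[0,R^2]$. Hence the vector with entries $R\delta^{i+1}$ is strictly feasible for small $\delta>0$. It follows that $b_N>0$ at a maximizer, and then the constraints force every $b_i$ to be positive.

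In the variables $B_i=b_i^2$, we maximize $B_N$ subject to the convex constraints $T_0\le R^2$ and $\psi(T_n)-L\sqrt{B_{n-1}B_n}\le0$. Convex combinations with the strictly feasible point, taken in these variables, give the required approximation of $b$.

Slater's condition holds and the maximizer is interior to the orthant. The Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{R} gives multipliers $\nu,\mu_1,\dots,\mu_N\ge0$ satisfying complementary slackness, and subgradients $\gamma_n\in\partial\psi(T_n)$, such that
\[
\nu+\sum_{k=1}^n\mu_k\gamma_k-\frac{L(\mu_nb_{n-1}+\mu_{n+1}b_{n+1})}{2b_n}=
\begin{cases}0,&0\le n<N,\\ 1,&n=N,\end{cases}
\]
where the terms with $\mu_0$ and $\mu_{N+1}$ are zero. Each $\gamma_n$ is positive because $T_n>0$. If $\nu=0$, the first $N$ equations give successively $\mu_1=\dots=\mu_N=0$, which contradicts the last one. Thus $\nu>0$, and so $T_0=R^2$. Now put $a_n=\mu_n/(2\nu)$ and $\kappa=1/\nu$.
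\end{proof}

\section{The exact optimality of GRA}\label{exact}

We study GRA with parameters which may vary from step to step.

\noindent\rule{\textwidth}{0.4pt}
\begin{algorithm}[Golden Ratio Algorithm with variable parameters]\label{alg}\ \\
\textbf{Initialization:} Take $x_0\in C$, stepsizes $\lambda_n>0$ and weights $\beta_n\in[0,1]$. Set $\bar x_0=x_0$ and $x_1=\prox_{\lambda_0f(x_0,\cdot)}(x_0)$.\\
\textbf{Iterative Steps:} For $n\ge1$, compute
\[
\begin{cases}
\bar x_n=(1-\beta_n)x_n+\beta_n\bar x_{n-1},\\
x_{n+1}=\prox_{\lambda_nf(x_n,\cdot)}(\bar x_n).
\end{cases}
\]
\end{algorithm}
\noindent\rule{\textwidth}{0.4pt}

\medskip
The iteration in \cite{V,H} has a constant stepsize and $\beta_n=1/\varphi$, where $\varphi=(1+\sqrt5)/2$. The point $x_N$ is computed from $f(x_0,\cdot),\dots,f(x_{N-1},\cdot)$, so returning $x_N$ defines an $N$-step method.

We choose the parameters as follows. Take nonnegative numbers $a_1,\dots,a_N$ and $\gamma_1,\dots,\gamma_N$, put $a_0=0$, and assume that $a_n+a_{n+1}>0$ for $0\le n<N$. Set
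\begin{equation}\label{par}
s_n=1+2\sum_{k=1}^na_k\gamma_k,\qquad
\lambda_n=\frac{a_n+a_{n+1}}{s_n},\qquad
\beta_n=\frac{a_n}{s_n\lambda_{n-1}}.
\end{equation}
Then $\beta_n=\frac{a_n}{a_{n-1}+a_n}\cdot\frac{s_{n-1}}{s_n}$ lies in $[0,1]$.

The next lemma starts from the same two proximal inequalities as \cite{M,H}. We sum them over the whole trajectory and discard no term. The outcome has a form similar to the estimate for operator extrapolation in \cite[Proposition 2.2]{KLL}.

\begin{lemma}\label{energy}
Let $x_0,\dots,x_N$ be generated by Algorithm \ref{alg} with the parameters \eqref{par}. Fix $y\in C$ and, as a notation, put $x_{N+1}=y$. Let
\[
D_n=f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)-f(x_n,x_{n+1}),\qquad 1\le n\le N.
\]
Then
\begin{equation}\label{en}
\sum_{n=0}^Ns_n\|x_{n+1}-x_n\|^2\le\|x_0-y\|^2+2\sum_{n=1}^Na_n\Big(f(x_n,y)+\gamma_n\|x_n-y\|^2+D_n\Big).
\end{equation}
\end{lemma}

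\begin{proof}
Put $\Delta_n=x_{n+1}-x_n$, so that $y-x_n=\sum_{m=n}^N\Delta_m$. Put $g_n=(\bar x_{n-1}-x_n)/\lambda_{n-1}$ for $1\le n\le N$, and $g_0=g_{N+1}=0$. For $1\le n\le N$, Lemma \ref{prox} gives
\begin{align*}
f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)&\ge\langle g_n,\Delta_n\rangle,\\
f(x_n,y)-f(x_n,x_{n+1})&\ge\langle g_{n+1},y-x_{n+1}\rangle.
\end{align*}
For $n=N$, both sides of the second inequality are zero. Adding the two inequalities, multiplying by $a_n$ and summing over $n$, we obtain
\begin{equation}\label{e1}
\sum_{n=1}^Na_n\big(f(x_n,y)+D_n\big)\ge\sum_{m=1}^N\langle G_m,\Delta_m\rangle,\qquad
G_m:=a_mg_m+\sum_{n=1}^ma_{n-1}g_n.
\end{equation}
The choice of $\beta_m$ gives $a_mg_m=s_m(\bar x_m-x_m)$ for $1\le m<N$, and this also holds for $m=0$. The choice of $\lambda_m$ gives $(a_m+a_{m+1})g_{m+1}=s_m(\bar x_m-x_{m+1})$. Therefore
\[
G_{m+1}-G_m=(a_m+a_{m+1})g_{m+1}-a_mg_m=-s_m\Delta_m,\qquad 0\le m<N.
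\]
Since $G_0=0$, relation \eqref{e1} becomes
\begin{equation}\label{e2}
\sum_{n=1}^Na_n\big(f(x_n,y)+D_n\big)\ge-\sum_{0\le j<m\le N}s_j\langle\Delta_j,\Delta_m\rangle.
\end{equation}
On the other hand, expanding each $\|x_n-y\|^2=\|\sum_{m\ge n}\Delta_m\|^2$ gives
\begin{equation}\label{e3}
\|x_0-y\|^2+2\sum_{n=1}^Na_n\gamma_n\|x_n-y\|^2=\sum_{m=0}^Ns_m\|\Delta_m\|^2+2\sum_{0\le j<m\le N}s_j\langle\Delta_j,\Delta_m\rangle.
\end{equation}
Adding twice \eqref{e2} to \eqref{e3} proves \eqref{en}.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\psi$ be a growth function, $L,R>0$ and $N\ge1$.
\begin{itemize}
\item[\rm(i)] Take $a_n,\gamma_n$ from Lemma \ref{kkt} and use the parameters \eqref{par}. Then Algorithm \ref{alg} satisfies $\|x_N-\xd\|\le E_N$ on every problem in $\mathcal P(\psi,L,R)$.
\item[\rm(ii)] Suppose that $\psi$ is $L$-Lipschitz on $[0,2R^2]$. Then every $N$-step method has worst-case error at least $E_N$. This remains true if the class is restricted to finite-dimensional variational inequalities with an $L$-Lipschitz operator on a product of simplices.
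\end{itemize}
Thus, under the assumption in {\rm(ii)}, the minimax error equals $E_N$ and GRA attains it.
\end{theorem}

For $\psi(t)=\gamma t$, the assumption in (ii) reads $\gamma\le L$.

\begin{proof}[Proof of {\rm(i)}]
Let $b$, $T_n$ and $\kappa$ be as in Lemma \ref{kkt}. Relation \eqref{k1} shows that $a_n+a_{n+1}>0$ for $n<N$, so the parameters are well defined. For $d\in\R^{N+1}$, put
\[
Q(d)=\sum_{n=0}^Ns_nd_n^2-2L\sum_{n=1}^Na_nd_{n-1}d_n.
\]
Comparing coefficients and using \eqref{k1} and \eqref{k2}, we find
\begin{equation}\label{sos}
Q(d)=\kappa d_N^2+L\sum_{n=1}^Na_nb_{n-1}b_n\Big(\frac{d_{n-1}}{b_{n-1}}-\frac{d_n}{b_n}\Big)^2.
\end{equation}
Apply Lemma \ref{energy} with $y=\xd$ and set $d_n=\|x_{n+1}-x_n\|$, so that $d_N=\|x_N-\xd\|$. By (L), we have $D_n\le Ld_{n-1}d_n$. By (G) and $\gamma_n\in\partial\psi(T_n)$,
\[
f(x_n,\xd)+\gamma_n\|x_n-\xd\|^2\le\gamma_nT_n-\psi(T_n).
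\]
Hence \eqref{en} and \eqref{sos} give
\begin{equation}\label{up}
\kappa d_N^2\le Q(d)\le R^2+2\sum_{n=1}^Na_n\gamma_nT_n-2\sum_{n=1}^Na_n\psi(T_n).
\end{equation}
Since $R^2=T_0$, the first two terms on the right add up to $\sum_{n=0}^Ns_nb_n^2$. By \eqref{k3}, the right-hand side of \eqref{up} is therefore $Q(b)$. By \eqref{sos}, $Q(b)=\kappa b_N^2$. Thus $d_N\le b_N=E_N$.
\end{proof}

For the lower bound we construct a chain of $N+1$ blocks, each with one hidden coordinate. The operator reveals the hidden coordinate of a block only after the method has found the one in the preceding block. Hiding a chain by randomization and thresholds is a standard device \cite{NY,CDHS}. What is particular to this chain is that its growth condition reduces to the constraints of (P), with no loss in the constants.

\begin{proof}[Proof of {\rm(ii)}]
\emph{Step 1. The problems.} Let $b$ be any positive vector which is strictly feasible for (P), and put $S=\sum_{i=0}^Nb_i$. Choose $b_{-1}$ with $Lb_{-1}b_0>\psi(T_0)$. Let $\delta\in(0,b_N)$ be so small that
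\begin{equation}\label{slack}
Lb_{i-1}b_i-2L\delta S\ge\psi(T_i),\qquad 0\le i\le N.
\end{equation}
In particular, $b_{i-1}>2\delta$ for these $i$. For an integer $m\ge1$, let $H=(\R^m)^{N+1}$, with coordinates $x(i,j)$ for $0\le i\le N$ and $1\le j\le m$. Take the starting point $x_0=0$ and
\[
C=\Big\{x\in H:\ x\ge0,\quad \sum_{j=1}^mx(i,j)\le b_i\ \ (0\le i\le N)\Big\}.
\]
Fix hidden indices $j_0,\dots,j_N\in\{1,\dots,m\}$. The set $C$ does not depend on them. For $x\in C$, write $\xi_i=x(i,j_i)$, and put $\xi_{-1}=b_{-1}$. Define
\begin{equation}\label{op}
A(x)(i,j)=\begin{cases}
L\,x(i,j),&j\ne j_i,\\
L\min\{\xi_i,\ \delta,\ 2\delta-\xi_{i-1}\},&j=j_i,
\end{cases}
\end{equation}
and $f(x,y)=\langle A(x),y-x\rangle$.

Let $\xd(i,j_i)=b_i$, and let all other coordinates of $\xd$ be zero. Then $\|x_0-\xd\|^2=T_0\le R^2$. The vector $A(\xd)$ is negative at the hidden coordinates and zero elsewhere. Since $y(i,j_i)\le b_i$ for $y\in C$, the point $\xd$ solves (EP).

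\medskip
\emph{Step 2. The operator is $L$-Lipschitz.} Put $u_i=\min\{\xi_i,\delta\}$ and $k_i=\max\{\xi_i-\delta,0\}$. Then $A(x)(i,j_i)=L\min\{u_i,\delta-k_{i-1}\}$. Let primes refer to a second point $x'\in C$. We have
\[
|A(x)(i,j_i)-A(x')(i,j_i)|^2\le L^2\big(|u_i-u_i'|^2+|k_{i-1}-k_{i-1}'|^2\big),
\]
and $k_{-1}=k_{-1}'$. Both $u_i$ and $k_i$ are nondecreasing functions of $\xi_i$, and $u_i+k_i=\xi_i$. Hence $|u_i-u_i'|^2+|k_i-k_i'|^2\le|\xi_i-\xi_i'|^2$. Summing over $i$ and adding the remaining coordinates gives $\|A(x)-A(x')\|\le L\|x-x'\|$. In particular, (L) holds.

\medskip
\emph{Step 3. Condition {\rm(G)} holds.} Let $x\in C$, and put $v_i=1-\xi_i/b_i\in[0,1]$, so that $v_{-1}=0$. Then $\|x-\xd\|^2=U+W$, where
\[
U=\sum_{i=0}^Nb_i^2v_i^2\le R^2,\qquad W=\sum_{i=0}^N\sum_{j\ne j_i}x(i,j)^2\le R^2.
\]
By \eqref{op}, $-A(x)(i,j_i)\ge L(\xi_{i-1}-2\delta)$. Therefore
\begin{equation}\label{g1}
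\langle A(x),x-\xd\rangle\ge LW+L\sum_{i=0}^Nb_{i-1}b_i(1-v_{i-1})v_i-2L\delta\sum_{i=0}^Nb_iv_i.
\end{equation}
Let $\bar v_i=\max\{v_{-1},\dots,v_i\}$ and $\pi_i=\bar v_i-\bar v_{i-1}\ge0$. Then $\sum_{i=0}^N\pi_i=\bar v_N\le1$. Moreover,
\begin{gather*}
(1-v_{i-1})v_i\ge\max\{v_i-v_{i-1},0\}\ge\pi_i,\\
\sum_{i=0}^Nb_iv_i\le S\sum_{i=0}^N\pi_i,\qquad
\sum_{i=0}^N\pi_iT_i=\sum_{i=0}^Nb_i^2\bar v_i\ge U.
\end{gather*}
We insert these estimates into \eqref{g1}, and use \eqref{slack}, the convexity of $\psi$ and $\psi(0)=0$. This gives
\[
-f(x,\xd)\ge LW+\sum_{i=0}^N\pi_i\psi(T_i)\ge LW+\psi\Big(\sum_{i=0}^N\pi_iT_i\Big)\ge LW+\psi(U)\ge\psi(U+W).
\]
The last inequality uses the Lipschitz assumption on $\psi$. Hence the problem belongs to $\mathcal P(\psi,L,R)$ for every choice of the hidden indices.

\medskip
\emph{Step 4. Each step reveals at most one index.} Let $A^n(x)$ agree with $A(x)$ in the blocks $i\le n$, and with $Lx$ in the blocks $i>n$. The operator $A^n$ depends only on $j_0,\dots,j_n$. By \eqref{op},
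\begin{equation}\label{chain}
A(x)=A^n(x)\quad\text{whenever } x(i,j_i)<\delta\text{ for all } i\ge n.
\end{equation}
Fix an $N$-step method. We may assume that its output lies in $C$, because projecting onto $C$ does not increase the error. Draw $j_0,\dots,j_N$ uniformly, independently of each other and of the randomness of the method.

Consider an auxiliary run in which query number $n$, for $n=0,\dots,N-1$, is answered using $A^n$. Denote its queries by $y_0,\dots,y_{N-1}$ and its output by $y_N$. The point $y_n$ is determined by $j_0,\dots,j_{n-1}$ and the randomness of the method. It is therefore independent of $j_i$ for $i\ge n$. In each block, a point of $C$ has at most $R/\delta$ coordinates which are at least $\delta$. Consequently, the event
\[
y_n(i,j_i)<\delta\quad\text{for all } 0\le n\le i\le N
\]
has probability at least $1-(N+1)^2R/(\delta m)$.

On this event, \eqref{chain} and induction on $n$ show that the auxiliary run coincides with the true run. Its output satisfies $\|y_N-\xd\|\ge b_N-y_N(N,j_N)>b_N-\delta$. Averaging over the hidden indices, we find a choice of them for which the expected error is at least
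\[
(b_N-\delta)\Big(1-\frac{(N+1)^2R}{\delta m}\Big).
\]
Let $m\to\infty$ and then $\delta\to0$. Finally, let $b$ tend to a maximizer of (P), as Lemma \ref{kkt} allows. The worst-case error is thus at least $E_N$.
\end{proof}

\begin{remark}
The lower bound is unchanged if the method may query a fixed number $M$ of points in parallel at each step. Indeed, the failure probability in Step 4 is only multiplied by $M$. Also, block $i$ of \eqref{op} is the gradient of a convex function of the $i$-th block of variables. So the hard problems are convex Nash games with $N+1$ players.
\end{remark}

When the growth is slower than quadratic near $\xd$, Theorem \ref{main} yields the optimal sublinear rate together with its constant.

\begin{corollary}\label{sub}
Suppose that $\psi(t)/t\to0$ as $t\to0$. Then the minimax error $e_N$ on $\mathcal P(\psi,L,R)$ satisfies
\[
L\int_{e_N^2}^{R^2}\frac{dt}{\psi(t)}=(1+o(1))N\qquad(N\to\infty).
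\]
In particular, under the condition $f(x,\xd)\le-\gamma\|x-\xd\|^p$ with $p>2$,
\[
e_N=(1+o(1))\Big(\frac{2L}{(p-2)\gamma N}\Big)^{1/(p-2)}.
\]
\end{corollary}

\begin{proof}
Put $J(t)=L\int_t^{R^2}ds/\psi(s)$. We first show that $J(E_N^2)/N\to1$. Fix $\eta\in(0,1)$. By convexity and the assumption, $\psi$ is $\eta L$-Lipschitz on some interval $[0,\tau]$ with $0<\tau\le R^2$.

Define $t_0=\tau$ and $t_{n+1}=t_n-\psi(t_n)/L>0$. The vector with $b_n^2=\psi(t_n)/L$ for $n<N$ and $b_N^2=t_N$ has $T_n=t_n$. It is feasible for (P), since $b_{n-1}^2$ and $b_n^2$ are both at least $\psi(t_n)/L$. As $\psi(t_{n+1})\ge(1-\eta)\psi(t_n)$, we obtain
\[
J(E_N^2)\le J(t_N)\le J(\tau)+\frac{N}{1-\eta}.
\]

Now let $b$ be a maximizer of (P). We have $n\psi(T_n)\le L\sum_{i=1}^Nb_{i-1}b_i\le LR^2$. So there is $n_0$, independent of $N$, with $T_n\le\tau$ for $n\ge n_0$. For $n_0<n<N$, put $\alpha=Lb_{n-1}^2/\psi(T_n)$. The $n$-th constraint gives $Lb_n^2/\psi(T_n)\ge1/\alpha$. Splitting the integral at $T_n$, we get
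\[
J(T_{n+1})-J(T_{n-1})\ge\frac1\alpha+\int_0^\alpha\frac{ds}{1+\eta s}\ge\frac1\alpha+\frac{\min\{\alpha,2\}}{1+2\eta}\ge\frac2{1+2\eta}.
\]
Summation gives $J(E_N^2)\ge(N-n_0-1)/(1+2\eta)$. Since $\eta$ is arbitrary, $J(E_N^2)/N\to1$.

Finally, choose $R'\le R$ such that $\psi$ is $L$-Lipschitz on $[0,2R'^2]$. By Theorem \ref{main}, $e_N$ lies between the values of (P) for $R'$ and for $R$. Replacing $R$ by $R'$ changes $J$ only by a constant, and the claim follows.
\end{proof}

\section{The optimal $R$-linear rate of convergence}\label{linear}

In this section $\psi(t)=\gamma t$ and $q=\gamma/L$, and the numbers $F_k$ are given by \eqref{fib}. We first solve program (P) in closed form.

\begin{theorem}\label{fibo}
Let $0<\gamma\le L$ and $N\ge1$. The minimax error on $\mathcal P(\psi,L,R)$ is
\[
E_N=\begin{cases}
\dfrac{R}{F_N+\sqrt{F_{N-1}F_{N+1}}}&\text{if } q^2F_{N+1}\le F_{N-1},\\[3ex]
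R\sqrt{\dfrac{q}{F_{N+1}F_{N+2}}}&\text{otherwise}.
\end{cases}
\]
The first case applies whenever $q\le1/2$ and $N\ge2$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, it suffices to compute the value of (P). Its $n$-th constraint now reads $qT_n\le b_{n-1}b_n$. Take $b$ and $a_n$ from Lemma \ref{kkt}, and put $\alpha_n=La_n$. Then $s_n=s_{n-1}+2q\alpha_n$.

We claim that $\alpha_n>0$ for $1\le n\le N-1$. For $n=1$ this follows from \eqref{k1}. Suppose that $\alpha_n=0$ for some $2\le n\le N-1$. Then $\alpha_{n-1}$ and $\alpha_{n+1}$ are positive, so the constraints $n-1$ and $n+1$ are active by \eqref{k3}.

Let $r=b_n/b_{n+1}$. Relations \eqref{k1} and \eqref{k2} at the indices $n$ and $n+1$ give $\alpha_{n+1}=rs_n$ and $s_{n+1}\ge r\alpha_{n+1}$. Thus $1+2qr\ge r^2$, that is, $(q+1/r)^2\ge1+q^2$. It follows that
\begin{equation}\label{f1}
qT_n=qb_n^2+b_nb_{n+1}=(q+1/r)b_n^2\ge\sqrt{1+q^2}\,b_n^2.
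\end{equation}
Next let $r'=b_{n-2}/b_{n-1}$. Relation \eqref{k1} at the indices $n-1$ and $n-2$ gives $s_{n-1}=r'\alpha_{n-1}$ and $r's_{n-2}\ge\alpha_{n-1}$. Thus $r'(r'-2q)\ge1$, so that $r'-q\ge\sqrt{1+q^2}$. It follows that
\begin{equation}\label{f2}
qT_n=b_{n-2}b_{n-1}-qb_{n-1}^2=(r'-q)b_{n-1}^2\ge\sqrt{1+q^2}\,b_{n-1}^2.
\end{equation}
Multiplying \eqref{f1} and \eqref{f2} gives $qT_n>b_{n-1}b_n$, which contradicts feasibility. This proves the claim. In particular, the constraints $1,\dots,N-1$ are active at the maximizer.

By homogeneity, $R^2/E_N^2$ is therefore the minimum of $T_0/b_N^2$ over the positive vectors with
\[
b_{N-1}=1,\qquad qb_N\le1,\qquad qT_n=b_{n-1}b_n\quad(1\le n\le N-1).
\]
Put $t=qb_N^2$, so that $qb_N\le1$ means $t\le1/q$. Define $p_N=t$, $p_{N-1}=1$ and $p_{n-1}=qp_n+p_{n+1}$. Then
\begin{equation}\label{pn}
p_n=F_{N-n}+tF_{N-n-1},\qquad -1\le n\le N-1.
\end{equation}
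If $b_n=p_n$ and $qT_{n+1}=p_np_{n+1}$, then $qT_n=p_n(qp_n+p_{n+1})=p_{n-1}p_n$. By backward induction, the equality constraints hold if and only if $b_n=p_n$ for all $0\le n<N$. In that case $qT_0=p_{-1}p_0$. Hence
\begin{equation}\label{mint}
\frac{R^2}{E_N^2}=\min_{0<t\le1/q}\frac{(F_{N+1}+tF_N)(F_N+tF_{N-1})}{t}.
\end{equation}
The function on the right equals $F_NF_{N+1}/t+F_N^2+F_{N-1}F_{N+1}+tF_{N-1}F_N$. Its unique minimizer on $(0,1/q]$ is
\begin{equation}\label{topt}
t=\min\big\{1/q,\ \sqrt{F_{N+1}/F_{N-1}}\,\big\},
\end{equation}
where the square root is $+\infty$ for $N=1$. Substituting this value and using \eqref{fib} gives the two formulas.

Finally, for $N\ge2$ we have $F_{N+1}=(1+q^2)F_{N-1}+qF_{N-2}\le(2+q^2)F_{N-1}$. Since $q^2(2+q^2)<1$ for $q\le1/2$, the last assertion follows.
\end{proof}

\begin{remark}
The optimal parameters are explicit and do not depend on $R$. Take $t$ from \eqref{topt}, put $b_n=p_n$ from \eqref{pn} for $n<N$, and put $b_N=\sqrt{t/q}$. Starting from $a_0=0$ and $s_0=1$, compute
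\[
a_{n+1}=\frac{s_nb_n-La_nb_{n-1}}{Lb_{n+1}},\qquad s_{n+1}=s_n+2\gamma a_{n+1},
\]
and then use \eqref{par}. For $\gamma=L$, the $F_k$ are the ordinary Fibonacci numbers, and the minimax error is $R/\sqrt{F_{N+1}F_{N+2}}$.
\end{remark}

These parameters depend on $N$. We now give a choice which does not, and we do so under the weaker condition (LC) used in \cite{H}.

\begin{theorem}\label{const}
Assume {\rm(G)} with $\psi(t)=\gamma t$, and {\rm(LC)}. Let $\sigma>1$ be the unique solution of
\[
(1-1/\sigma)(\sigma c_1+c_2)=\gamma,
\]
and put $\mu=1/(2\sigma c_1+2c_2)$. Run Algorithm \ref{alg} with $\lambda_0=\sigma\mu$, $\beta_1=1/\sigma$ and
\[
\lambda_n=(1+\sigma)\mu\quad(n\ge1),\qquad \beta_n=\frac1{1+\sigma}\quad(n\ge2).
\]
Then, for all $N\ge1$,
\[
\|x_N-\xd\|^2\le\Big(1+\frac{c_2}{\sigma c_1}\Big)\sigma^{-N}\|x_0-\xd\|^2.
\]
\end{theorem}

\begin{proof}
The left-hand side of the equation for $\sigma$ increases from $0$ to $+\infty$ on $[1,\infty)$, so $\sigma$ is well defined. In \eqref{par}, take $\gamma_n=\gamma$ and $a_n=\mu\sigma^n$ for $n\ge1$. Since $2\gamma\mu=1-1/\sigma$, we get $s_n=\sigma^n$, and \eqref{par} gives the stated parameters. Apply Lemma \ref{energy} with $y=\xd$ and $d_n=\|x_{n+1}-x_n\|$. By (G) and (LC),
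\[
\sum_{n=0}^N\sigma^nd_n^2\le\|x_0-\xd\|^2+2\mu\sum_{n=1}^N\sigma^n\big(c_1d_{n-1}^2+c_2d_n^2\big).
\]
For $n<N$, the coefficient of $d_n^2$ on the right is at most $2\mu\sigma^n(\sigma c_1+c_2)=\sigma^n$. Hence
\[
(1-2\mu c_2)\sigma^Nd_N^2\le\|x_0-\xd\|^2.
\]
It remains to note that $1-2\mu c_2=\sigma c_1/(\sigma c_1+c_2)$ and $d_N=\|x_N-\xd\|$.
\end{proof}

\begin{corollary}\label{rate}
Let $0<\gamma\le L$ and $\rho=\sqrt{1+q^2/4}-q/2$. Run Algorithm \ref{alg} with $\lambda_0=1/(2L\rho)$, $\beta_1=\rho^2$ and afterwards
\[
\lambda_n=\frac{\sqrt{4+q^2}}{2L},\qquad\beta_n=\frac{\rho^2}{1+\rho^2}.
\]
Then $\|x_N-\xd\|\le\sqrt2\,\rho^NR$ for every $N\ge1$ and every problem in $\mathcal P(\psi,L,R)$. On the other hand, every $N$-step method has worst-case error at least $\rho^NR$. Thus $\rho$ is the best factor of $R$-linear convergence that can be guaranteed on this class.
\end{corollary}

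\begin{proof}
We have $1/\rho-\rho=q$. Condition (L) implies (LC) with $c_1=L\rho/2$ and $c_2=L/(2\rho)$. For these constants, $\sigma=\rho^{-2}$ and $\sigma c_1=c_2$. The upper bound now follows from Theorem \ref{const}.

For the lower bound, take $t=\rho$ in \eqref{mint}. This is allowed because $q\rho=1-\rho^2<1$. Then $p_n=\rho^{\,n+1-N}$, and so $R^2/E_N^2\le p_{-1}p_0/\rho=\rho^{-2N}$.
\end{proof}

\begin{remark}\label{scope}
Two limits of these results should be noted.

First, the problems \eqref{op} satisfy (G), but we do not claim that they are pseudomonotone. On the smaller classes of strongly pseudomonotone or strongly monotone problems satisfying (L), $E_N$ is an upper bound for the minimax error, whose exact value we do not determine. Theorem \ref{main} shows that any improvement there must use monotonicity beyond the inequality (G).

Second, the exact value is for condition (L). Suppose that only (LC) is assumed, with $c_1=c_2=c$ and $\gamma\le2c$. Theorem \ref{const} and the lower bound for $L=2c$ show that the best factor is $e^{-\omega}$, where
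\[
\tfrac12\operatorname{arsinh}\frac{\gamma}{2c}\le\omega\le\operatorname{arsinh}\frac{\gamma}{4c}.
\]
This determines $\omega=\frac{\gamma}{4c}+O(\gamma^3/c^3)$, but not the third-order term.
\end{remark}

\section{Numerical comparison}\label{num}

The following table evaluates the bounds for $q=1/2$ and $R=1$. The entries are values of the formulas above; no experiments are involved.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $N=2$ & $N=5$ & $N=10$\\
\hline
Lower bound $\rho^N$ (Corollary \ref{rate}) & 0.610 & 0.290 & 0.084\\
Minimax error $E_N$ (Theorem \ref{fibo}) & 0.618 & 0.301 & 0.087\\
GRA with constant parameters, $\sqrt2\rho^N$ & 0.862 & 0.410 & 0.119\\
Operator extrapolation, bound \eqref{kll} & 1.155 & 0.629 & 0.228\\
\hline
\end{tabular}
\end{center}

Since $\rho^{-2}=1+q/\rho>1+q$, the factor $\rho$ is strictly smaller than the factor in \eqref{kll} for every $q$. The two agree to first order as $q\to0$. So our lower bound also shows that the exponent in \cite{KLL} is asymptotically the best possible for ill-conditioned problems.

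Finally, consider (LC) with $c_1=c_2=c$, as in the Nash--Cournot experiments of \cite{H}. The proof given there, for $\beta_n=1/\varphi$ and $\lambda<\varphi/(4c)$, contracts the squared distance by a factor which is at best $1-\frac{\gamma}{2\varphi c}+O(\gamma^2/c^2)$. Theorem \ref{const} gives $1-\frac{\gamma}{2c}+O(\gamma^2/c^2)$ at the same cost per iteration. For small $\gamma/c$, this divides the guaranteed number of iterations by the golden ratio. By Remark \ref{scope}, no method can improve the leading constant further under (G) and (LC).

\end{document}
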